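\documentclass[runningheads,a4paper]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}
\usepackage{cite}
\usepackage{url}

\newcommand{\eval}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\compl}[1]{\mathit{Compl}(#1)}
\newcommand{\iri}[1]{\mathit{#1}}
\newcommand{\NEXP}{\textsc{NExpTime}}
\newcommand{\coNEXP}{\textsc{coNExpTime}}
\newcommand{\lend}{{\vdash}}
\newcommand{\rend}{{\dashv}}

\begin{document}

\mainmatter

\title{Completeness Entailment for RDF Property Paths: A Decidability Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Completeness Entailment for RDF Property Paths}
\institute{}

\maketitle

\begin{abstract}
An RDF graph may miss facts and still return all true answers to some queries.
Completeness entailment asks whether the completeness of given queries, called statements, guarantees that of another query.
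We study it under set semantics for conjunctions of property paths, modelled as two-way regular path expressions.
The standard sufficient condition, query determinacy, is undecidable already for single paths.
We show that completeness entailment for single paths is decidable and \coNEXP-complete, and we determine how far decidability extends.
The upper bound holds when every cycle of the query passes through an output variable, and every statement is either a cycle with at most one output or a forest whose paths between outputs branch only at outputs.
Adding any one other shape of statement or query to single paths, with arbitrary path expressions on its edges, makes the problem undecidable.
We then take the data into account.
If the whole graph is given, entailment is decidable for all shapes.
If only an earlier snapshot is given, it is \coNEXP-complete even for fixed single-path statements and a fixed query.
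\end{abstract}

\section{Introduction}
\label{sec:intro}

Many questions asked of RDF data follow chains of triples of unknown length.
On Wikidata, for instance, the classes of an entity are reached by one instance-of step and any number of subclass-of steps.
SPARQL~1.1 expresses such chains by property paths~\cite{sparql}.
Since RDF data is open-world, any link of a chain may be missing.
A curator may nevertheless be able to promise that the graph yields all classes of every entity, even without promising that it holds every instance-of triple.
A user would then like to know which other queries can be trusted.

Deriving the completeness of one query from that of others is a problem posed by Motro~\cite{Motro89}.
For RDF, Darari et al.\ solved it for basic graph patterns (BGPs), first without looking at the data~\cite{Darari13} and then relative to a given graph, where it is $\Pi^P_2$-complete~\cite{Darari16}.
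They named more expressive queries as a goal.
Their method freezes the query into one prototypical graph and computes which of its triples must be available.
Both steps break down for paths.
A path query has infinitely many prototypes, and a statement about a path only guarantees that \emph{some} witnessing walk is available.
That walk can combine with missing triples to yield further answers, which need further witnesses.

A general sufficient condition is that the statements \emph{determine} the query, that is, any two graphs that agree on the statements agree on the query~\cite{RN11,Razniewski14}.
However, G{\l}uch, Marcinkowski and Ostropolski-Nalewaja proved that determinacy is undecidable for regular path queries, even with finite languages~\cite{GMO18,GMO19}.
Completeness entailment differs from determinacy in one respect only: one of the two graphs contains the other.
We show that this difference makes the problem decidable.

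Our results, all under set semantics, are the following.
\begin{enumerate}
\item We define \emph{tame} shapes of statements and queries, which include single paths, and prove that data-agnostic entailment for them is in \coNEXP{} (Theorem~\ref{thm:upper}).
\item For single paths without inverses or empty words, we characterize entailment by a condition on words (Theorem~\ref{thm:cover}) and prove it \coNEXP-complete (Theorem~\ref{thm:hard}).
\item We prove that tameness is the exact limit of decidability. Adding any non-tame shape of statement or query to single paths makes entailment undecidable, when edges may carry arbitrary path expressions (Theorem~\ref{thm:dichotomy}).
\item We show that entailment relative to a fully given graph is decidable for all shapes (Proposition~\ref{prop:aware}). If only a snapshot of the graph is given, it is \coNEXP-complete for certain fixed path statements and a fixed query (Theorem~\ref{thm:data}).
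\end{enumerate}

After an example in Section~\ref{sec:motivation} and the definitions in Section~\ref{sec:formal}, Sections~\ref{sec:check} to~\ref{sec:data} prove these four results in order.
Section~\ref{sec:related} compares them with earlier work, Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:conclusions} lists open questions.

\section{Motivating Scenario}
\label{sec:motivation}

Take a graph about orchestras, whose maintainers promise that two path queries are complete:
\[
V_1=\iri{member}\cdot\iri{bornIn},\qquad V_2=\iri{bornIn}\cdot\iri{partOf}^{+}.
\]
So the graph yields, for each orchestra, all birthplaces of its members, and for each person, all regions in which that person was born.
A user asks for the regions from which each orchestra draws its members:
\[
Q_1=\iri{member}\cdot\iri{bornIn}\cdot\iri{partOf}^{+}.
\]

Suppose that in reality Ann plays in the orchestra and was born in Graz, which is part of Styria.
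The graph need not mention Ann.
By the first promise, however, it lists some member born in Graz, say Ben.
Then Ben was in reality born in Styria, so by the second promise the graph has a $V_2$-walk from Ben to Styria.
Together with Ben's membership, this gives the answer.
Hence $Q_1$ is complete.
Notice that we applied the second promise to a person whom the first promise had produced.
In general, such reasoning can go on indefinitely.

Determinacy does not explain this inference.
The graphs
\begin{align*}
&\{(o,\iri{member},p),\ (p,\iri{bornIn},c),\ (c,\iri{partOf},r)\},\\
&\{(o,\iri{member},p'),\ (p',\iri{bornIn},c),\ (p,\iri{bornIn},c'),\ (c',\iri{partOf},r)\}
\end{align*}
agree on $V_1$ and $V_2$, but only the first has an answer to $Q_1$.

Now let $Q_2$ be the variant of $Q_1$ that also returns the member.
Its completeness does not follow.
If the graph lacks only Ann's membership, both promises hold and $Q_2$ loses an answer.
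In this counterexample, a single triple is missing.
We shall see that counterexamples can always be chosen so, and this will let us bound their size.

\section{Formal Framework}
\label{sec:formal}

We extend the framework of~\cite{Darari13,Darari16} by paths and projection.

\paragraph{RDF and Property Paths.}
A \emph{graph} is a finite set of triples $(u,p,v)$ of IRIs.
Its \emph{nodes} are the subjects and objects of its triples.
A triple $(u,p,v)$ provides a step from $u$ to $v$ labelled $p$, and a step from $v$ to $u$ labelled $p^-$.
A \emph{walk} starts at a node and makes zero or more steps, whose labels form a word.
A \emph{path expression} $L$ is a regular expression over letters $p$ and $p^-$, built with $\varepsilon$, union, concatenation and star.
We identify it with its language.
The set $\eval{L}{G}$ consists of the pairs of nodes joined by an $L$-walk, that is, a walk whose word is in $L$.
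The expression $L^-$ describes the reversed walks.

A \emph{query} is a pair $Q=(W,P)$.
Its body $P$ is a non-empty list of \emph{path patterns} $(s,L,o)$, where $s$ and $o$ are IRIs or variables, and $W$ is a set of variables of $P$.
A \emph{match} of $P$ in $G$ is a mapping $\nu$ of its variables, extended by the identity on IRIs, such that $(\nu s,\nu o)\in\eval{L}{G}$ for every pattern.
The set $\eval{Q}{G}$ of \emph{answers} consists of the restrictions of the matches to $W$.
Queries are monotone in $G$.
We let an expression $L$ also stand for the \emph{path query} $(\{x,y\},(x,L,y))$.

\paragraph{Completeness Statements.}
A \emph{statement} has the form $\compl{V}$ for a query $V$, and we often just write $V$.
For an available graph $G$ and an ideal graph $G'\supseteq G$, we write $(G,G')\models\compl{V}$ if $\eval{V}{G}=\eval{V}{G'}$.
If $V$ is a BGP without projection, this says that every match in $G'$ lies in $G$, which is the semantics of~\cite{Darari16}.

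\paragraph{Completeness Entailment.}
A reasoner may know nothing about the available graph, all of it, or a part.
The last case arises when it holds a dump $G_0$ of a growing source, with some statements made about the dump and others about the live source.

\begin{definition}[Completeness Entailment]
Let $G_0$ be a graph, $\C_0$ and $\C$ finite sets of statements, and $Q$ a query.
A \emph{counterexample} is a pair $(G,G')$ with $G_0\subseteq G\subseteq G'$ such that
\[
(G_0,G')\models\C_0,\qquad (G,G')\models\C,\qquad (G,G')\not\models\compl{Q}.
\]
\emph{Snapshot entailment} holds if there is no counterexample.
The case $G_0=\emptyset$, $\C_0=\emptyset$ is \emph{data-agnostic entailment}, written $\C\models\compl{Q}$.
The case $\C=\emptyset$ is \emph{data-aware entailment}, written $\C_0,G_0\models\compl{Q}$.
\end{definition}

If $\C=\emptyset$ and $(G,G')$ is a counterexample, then so is $(G_0,G')$ by monotonicity.
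Thus data-aware entailment is the problem defined in~\cite{Darari16}.

\paragraph{Shapes.}
The \emph{shape} of $(W,P)$ is an undirected multigraph with one edge for each pattern.
It has a vertex for each variable, and a separate vertex of degree one for each occurrence of an IRI as an end of a pattern.
The vertices in $W$ are marked as \emph{outputs}, and the others are \emph{hidden}.
Loops and pairs of parallel edges count as cycles.
Directions can be ignored, since $(s,L,o)$ is equivalent to $(o,L^-,s)$.

\begin{definition}[Tame Shapes]
A \emph{tame forest} is a forest in which every hidden vertex on a path between two outputs has degree two.
A \emph{tame cycle} is a single cycle with at most one output.
A shape is \emph{tame for statements} if it is a tame forest or a tame cycle.
It is \emph{tame for queries} if each of its cycles contains an output.
Statements and queries are called tame accordingly.
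\end{definition}

\begin{example}
The statements and queries of Section~\ref{sec:motivation} are tame.
So are all queries without projection, and all forest-shaped statements without projection, among them the SP-statements of~\cite{Darari16}.
The statement with outputs $x,y$ and body $(x,\iri{member},z)$, $(z,\iri{bornIn},y)$, $(z,\iri{plays},\iri{violin})$ is not tame, since $z$ has degree three.
\end{example}

\section{Checking Completeness Entailment}
\label{sec:check}

We treat snapshot entailment, which covers the other two forms.
Throughout this section, $Q$ and the statements in $\C$ are tame, and the statements in $\C_0$ are tame forests.

\subsection{Preliminaries}

First we simplify the statements.
If a hidden variable $z$ of degree two occurs in two patterns $(s,L_1,z)$ and $(z,L_2,o)$, we replace them by $(s,L_1L_2,o)$.
This preserves the answers.
After doing so exhaustively, a tame cycle is a single loop, and a tame forest has no hidden vertex on a path between two outputs.

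The next lemma has no analogue for determinacy.

\begin{lemma}[Single Triple]
\label{lem:single}
If there is a counterexample, then there is one of the form $(G,G\cup\{e\})$ in which at most one predicate does not occur in the input.
\end{lemma}

\begin{proof}
Take a counterexample $(G,G')$.
In predicate position, replace all IRIs that do not occur in the input by one fresh IRI.
This changes no answers.
Now add the triples of $G'\setminus G$ to $G$ one at a time.
At some step, from $H$ to $H'$, the answers to $Q$ change.
Since $G_0\subseteq G\subseteq H\subseteq H'\subseteq G'$, monotonicity gives $(H,H')\models\C$ and $(G_0,H')\models\C_0$.
\qed
\end{proof}

Fix such a counterexample, with $G'=G\cup\{e\}$, and fix $\mu\in\eval{Q}{G'}\setminus\eval{Q}{G}$.
Let $P_\mu$ be the body of $Q$ with its outputs replaced by their values under $\mu$.
It has a match in $G'$ and none in $G$.
Its shape is a forest, since $Q$ is tame and each output has been split into leaves.
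Let $K$ consist of the nodes of $G_0$, the two ends of $e$, the values of $\mu$, and all IRIs that are ends of input patterns.
Every node of $G'$ outside $K$ is also a node of $G$.

We shall merge nodes that pass the same tests, following the filtration method of Fischer and Ladner~\cite{FL79}.
Represent each path expression by a nondeterministic automaton $A$ without $\varepsilon$-transitions, possibly with several initial states.
Write $A_q$ for $A$ with $q$ as its only initial state, $A^q$ for $A$ with $q$ as its only final state, and $A^-$ for the automaton of reversed walks.
\emph{Tests} are given by
\[
\varphi\ ::=\ \top\ \mid\ \{c\}\ \mid\ \varphi\wedge\varphi\ \mid\ \langle A\rangle\varphi\qquad(c\in K).
\]
A node $u$ of a graph satisfies $\{c\}$ if $u=c$.
It satisfies $\langle A\rangle\varphi$ if some $A$-walk leads from $u$ to a node that satisfies $\varphi$.

A tree-shaped body rooted at a vertex $x$ gives a test $\tau_x$, defined recursively.
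It is the conjunction of $\langle A\rangle\tau_y$ over the edges from $x$ to its children $y$, where $A$ is the automaton of the edge read from $x$ to $y$.
If $x$ is an occurrence of an IRI $c$, we add the conjunct $\{c\}$.
A node $u$ satisfies $\tau_x$ iff the tree has a match that sends $x$ to $u$.

Let $\Phi$ be the least set of tests such that:
\begin{itemize}
\item $\Phi$ contains $\tau_x$ for each component of $P_\mu$ or of a forest statement, and each choice of a root $x$;
\item $\Phi$ contains $\langle A^q\rangle\{c\}$ and $\langle (A_q)^-\rangle\{c\}$ for each automaton $A$ of a statement, each state $q$, and each $c\in K$;
\item $\Phi$ is closed under subtests, and with $\langle A\rangle\varphi$ it contains every $\langle A_q\rangle\varphi$.
\end{itemize}
Both $|K|$ and $|\Phi|$ are polynomial in the size of the input.

Call two nodes outside $K$ \emph{equivalent} if they satisfy the same tests of $\Phi$ in $G$, and also the same tests of $\Phi$ in $G'$.
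Let $h$ be the identity on $K$ and send every other node to a fixed member of its equivalence class.
For $H\subseteq G'$, put $hH=\{(hu,p,hv)\mid(u,p,v)\in H\}$.
Then $G_0=hG_0\subseteq hG$ and $hG'=hG\cup\{e\}$.
Since $h$ fixes $K$, it turns matches in $H$ of $P_\mu$, or of any input patterns, into matches in $hH$.

\begin{lemma}[Filtration]
\label{lem:filtration}
Let $H\in\{G,G'\}$, let $u$ be a node of $H$, and let $\varphi\in\Phi$.
If $hu$ satisfies $\varphi$ in $hH$, then $u$ satisfies $\varphi$ in $H$.
\end{lemma}

\begin{proof}
We use induction on the nesting depth of $\varphi$.
The cases $\top$ and $\wedge$ are immediate, and $hu=c\in K$ implies $u=c$.
For $\langle A\rangle\psi$, it suffices to treat the tests $\langle A_q\rangle\psi$.
We do so for all $q$ and $u$ together, by an inner induction on the length of the witnessing walk in $hH$.

If the walk is empty, then $q$ is final and $hu$ satisfies $\psi$.
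So $u$ satisfies $\psi$ by the outer induction, and hence $\langle A_q\rangle\psi$.
Otherwise, an accepting run moves from $q$ to some $q'$ on the first step.
That step is the image of an equally labelled step of $H$ from some $u'$ to some $v'$, where $hu'=hu$.
By the inner induction, $v'$ satisfies $\langle A_{q'}\rangle\psi$ in $H$.
Hence $u'$ satisfies $\langle A_q\rangle\psi$.
So does $u$, which is equal or equivalent to $u'$.
\qed
\end{proof}

Merging nodes creates new walks, and in general they do not come from walks of $G'$.
The walks that matter, however, do.

\begin{lemma}[Lifting]
\label{lem:lifting}
\begin{enumerate}
\item[(a)] Let $P$ be $P_\mu$ or the body of a forest statement, let $H\in\{G,G'\}$, and let $\nu$ be a match of $P$ in $hH$.
For every vertex $x$ and every node $u$ of $H$ with $hu=\nu x$, some match of $P$ in $H$ sends $x$ to $u$.
\item[(b)] Let $L$ label an edge of a statement, and let $u,v$ be nodes of $G'$.
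If some $L$-walk from $hu$ to $hv$ in $hG'$ visits $K$, then $(u,v)\in\eval{L}{G'}$.
\item[(c)] Every walk in $hG'$ that avoids $K$ is a walk in $hG$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For the component of $x$, apply Lemma~\ref{lem:filtration} to $\tau_x$ and $u$.
For each other component, do the same with any root and any preimage of its value.

(b) Let an accepting run of the automaton $A$ of $L$ be in state $q$ when the walk visits $c\in K$.
In $hG'$, the node $hu$ satisfies $\langle A^q\rangle\{c\}$ and $hv$ satisfies $\langle(A_q)^-\rangle\{c\}$.
By Lemma~\ref{lem:filtration}, $G'$ has an $A^q$-walk from $u$ to $c$ and an $A_q$-walk from $c$ to $v$.
Their concatenation is an $L$-walk.

(c) Both ends of $e$ are in $K$, and $hG'=hG\cup\{e\}$.
\qed
\end{proof}

\subsection{Deciding Entailment by Small Counterexamples}

\begin{proposition}[Preservation of Counterexamples]
\label{prop:quotient}
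The pair $(hG,hG')$ is a counterexample.
\end{proposition}

\begin{proof}
The body $P_\mu$ has a match in $hG'$, and by Lemma~\ref{lem:lifting}(a) it has none in $hG$.
So $Q$ is not complete over $(hG,hG')$.

For $V\in\C$ put $G_V=G$, and for $V\in\C_0$ put $G_V=G_0$.
In both cases $\eval{V}{G'}=\eval{V}{G_V}$.
Let $\nu$ be a match of $V$ in $hG'$.
We must find a match in $hG_V$ that agrees with $\nu$ on the outputs.

Suppose first that $V$ is a loop $(x,L,x)$, so that $V\in\C$.
If the witnessing walk avoids $K$, then $\nu$ is a match in $hG$ by Lemma~\ref{lem:lifting}(c).
Otherwise, choose a node $u$ with $hu=\nu x$.
By Lemma~\ref{lem:lifting}(b), $x\mapsto u$ is a match in $G'$.
Some match in $G$ gives the same answer, and its image under $h$ is as required.

Now let $V$ be a forest.
Divide its edges into \emph{pieces}, the classes of the least equivalence relation that relates any two edges sharing a hidden vertex.
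Different pieces share only outputs.
So it suffices to match each piece separately in $hG_V$, in agreement with $\nu$ on its outputs.
No hidden vertex lies between two outputs, and hence there are only two kinds of pieces.

\emph{The piece has at most one output.}
Let $x$ be that output, or any vertex of the piece if there is none.
Choose a node $u$ of $G'$ with $hu=\nu x$.
By Lemma~\ref{lem:lifting}(a), $V$ has a match in $G'$ that sends $x$ to $u$.
Some match in $G_V$ gives the same answer.
Restrict it to the piece and apply $h$.

\emph{The piece is one edge $(x,L,y)$ between two outputs.}
Choose nodes $u,v$ of $G'$ with $hu=\nu x$ and $hv=\nu y$, and an $L$-walk from $hu$ to $hv$ in $hG'$.
Lemma~\ref{lem:lifting}(a) gives matches $\nu_1,\nu_2$ of $V$ in $G'$ with $\nu_1x=u$ and $\nu_2y=v$.
If $V\in\C$ and the walk avoids $K$, it lies in $hG$ and we are done.
If $V\in\C_0$, then $\nu_1$ gives an answer that also holds over $G_0$, so $u$ is a node of $G_0$ and the walk starts in $K$.
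We may therefore assume that the walk visits $K$.

By Lemma~\ref{lem:lifting}(b), $(u,v)\in\eval{L}{G'}$.
Deleting the edge separates $x$ from $y$.
Use $\nu_1$ on the vertices that remain connected to $x$, and $\nu_2$ on all others.
This is a match of $V$ in $G'$ that sends the outputs $x,y$ to $u,v$.
Some match in $G_V$ does the same.
Thus $(u,v)\in\eval{L}{G_V}$, and so $(\nu x,\nu y)\in\eval{L}{hG_V}$.
\qed
\end{proof}

\begin{theorem}[Completeness Entailment for Tame Shapes]
\label{thm:upper}
Let $Q$ and the statements in $\C$ be tame, and let the statements in $\C_0$ be tame forests.
If there is a counterexample, then there is one of size $2^{n^{O(1)}}$, where $n$ is the size of the input.
Snapshot entailment for such inputs is in \coNEXP.
In particular, so is data-agnostic entailment for tame statements and queries.
\end{theorem}

\begin{proof}
The graph $hG'$ has at most $|K|+4^{|\Phi|}$ nodes and at most $n+1$ predicates.
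To refute entailment, guess a pair within these bounds.
Then evaluate $Q$ and all statements by trying every mapping of their variables.
There are $2^{n^{O(1)}}$ such mappings, and each is checked by reachability in products of the graph with the automata.
\qed
\end{proof}

\section{The Fragment of Forward Paths}
\label{sec:forward}

A path query is \emph{forward} if it uses no inverse letters and its language does not contain $\varepsilon$.
These are the classical regular path queries.
For them, data-agnostic entailment has an explicit description, which also yields a matching lower bound.

\subsection{A Criterion on Words}

\begin{definition}[Covered Position]
Let $Q$ and the statements in $\C$ be forward path queries, and let $w\in Q$.
A statement $V\in\C$ \emph{covers} a position of $w$ if there is a factorization $w=xuy$ such that the position lies in $u$, the word $u$ is in $V$, and $xVy\subseteq Q$.
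\end{definition}

\begin{example}
In Section~\ref{sec:motivation}, $V_1$ covers the first two positions of every word of $Q_1$, and $V_2$ covers all positions but the first.
The two factors overlap, which a rewriting of $Q_1$ by concatenation would not allow.
\end{example}

\begin{theorem}[Cover Criterion]
\label{thm:cover}
For forward path queries, $\C\models\compl{Q}$ holds iff every position of every word of $Q$ is covered by a statement in $\C$.
\end{theorem}

\begin{proof}
Suppose that all positions are covered.
Let $(G,G')\models\C$ and $(a,b)\in\eval{Q}{G'}$.
Choose a $Q$-walk from $a$ to $b$ with the fewest steps outside $G$.
If it has such a step, cover that position by $V$ and a factorization $xuy$.
The ends of the subwalk labelled $u$ are in $\eval{V}{G'}=\eval{V}{G}$, so we can replace it by a $V$-walk in $G$.
Since $xVy\subseteq Q$, the result is a $Q$-walk with fewer steps outside $G$, a contradiction.
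Hence $(a,b)\in\eval{Q}{G}$.

Conversely, suppose that position $i$ of $p_1\cdots p_n\in Q$ is not covered.
Take distinct nodes $a_0,\dots,a_n$ and the \emph{spine} of triples $(a_{j-1},p_j,a_j)$.
For all $V\in\C$ and $k<i\le l$ with $p_{k+1}\cdots p_l\in V$, there is a word $u'\in V$ with
\[
p_1\cdots p_k\,u'\,p_{l+1}\cdots p_n\notin Q.
\]
Add a \emph{bypass} from $a_k$ to $a_l$, labelled $u'$, with fresh inner nodes.
Call the result $G'$, and let $G$ be $G'$ without $e=(a_{i-1},p_i,a_i)$.
No bypass coincides with $e$, by the choice of $u'$.

All bypasses lead from the part of the spine before $e$ to the part after it, and no triple leads back.
A forward walk that uses $e$ therefore lies on the spine.
If it is a $V$-walk, a bypass joins its ends by a $V$-walk in $G$.
So $(G,G')\models\C$.
A forward walk from $a_0$ to $a_n$ in $G$ uses exactly one bypass, so its word is not in $Q$.
Hence $(a_0,a_n)\in\eval{Q}{G'}\setminus\eval{Q}{G}$.
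\qed
\end{proof}

\begin{corollary}
For forward path queries with finite languages, given as lists of words, data-agnostic entailment is decidable in polynomial time.
\end{corollary}

For the same inputs, determinacy is undecidable~\cite{GMO19}.

\subsection{Hardness}

We reduce from succinct 3-colourability, which is \NEXP-complete~\cite{PY86}.
Its input is a Boolean circuit $D$ with $2k$ inputs, $k\ge1$.
The question is whether some $f\colon\{0,1\}^k\to\{1,2,3\}$ satisfies $f(a)\ne f(b)$ whenever $D(a,b)=1$.
We first put the problem into a form that we use again in Section~\ref{sec:data}.

Consider a CNF $\psi$ over variables $z_1,\dots,z_m$, of which the first $n$ are called \emph{inputs}, and two sets $R_1,R_2$ of pairs of literals.
A set of models of $\psi$ is \emph{total} if every assignment to the inputs extends to one of its members.
A pair $(\alpha,\beta)$ of models is \emph{compatible} if each $R_i$ contains a pair $(\ell,\ell')$ with $\alpha\models\ell$ and $\beta\models\ell'$.

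\begin{lemma}[Compatible Families]
\label{lem:families}
From $D$ one can compute in polynomial time a CNF $\psi$ with $n\ge1$ inputs, containing all clauses $z_j\vee\neg z_j$, and non-empty sets $R_1,R_2$, such that the following are equivalent:
\begin{enumerate}
\item[(i)] $D$ is 3-colourable;
\item[(ii)] there is a total set $F$ such that all pairs in $F\times F$ are compatible;
\item[(iii)] there are total sets $F_1,F_2$ such that all pairs in $F_1\times F_2$ are compatible.
\end{enumerate}
\end{lemma}

\begin{proof}
The $n=2k$ inputs hold two vertices $a,b$.
Further variables hold the gate values of $D$ and two colours $\gamma,\delta$.
Each colour is coded by three variables, of which exactly one is true.
The formula $\psi$ says that these codes and the gate values are correct, and that $D(a,b)=1$ implies $\gamma\ne\delta$.
The sets $R_1$ and $R_2$ express
\[
a(\alpha)\ne b(\beta)\ \vee\ \gamma(\alpha)=\delta(\beta)
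\qquad\text{and}\qquad
b(\alpha)\ne b(\beta)\ \vee\ \delta(\alpha)=\delta(\beta).
\]
Each condition is a disjunction of $2k+3$ conjunctions of one literal about $\alpha$ and one about $\beta$, as required.

Given a colouring $f$, the models with $\gamma=f(a)$ and $\delta=f(b)$ witness (ii), and (ii) implies (iii).
Given (iii), choose for each vertex $c$ a model $\beta_c\in F_2$ with $b(\beta_c)=c$, and put $f(c)=\delta(\beta_c)$.
By compatibility, every $\alpha\in F_1$ has $\gamma(\alpha)=f(a(\alpha))$ and $\delta(\alpha)=f(b(\alpha))$.
Since $F_1$ is a total set of models of $\psi$, the map $f$ is a colouring.
\qed
\end{proof}

\begin{theorem}[Complexity for Single Paths]
\label{thm:hard}
Data-agnostic entailment is \coNEXP-complete when the query and all statements are forward path queries.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{thm:upper}.
For hardness, take $\psi,R_1,R_2$ from Lemma~\ref{lem:families}.
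Let $\Gamma=0\cup1\cup\#$.
A \emph{block} is a word of $B=(0\cup1)^m$, read as an assignment.
Let $\bar B_\ell$ describe the blocks that falsify the literal $\ell$.
A \emph{list} is a word of $(\#B)^+\#$ whose blocks are models of $\psi$, and whose input bits, read as numbers, start at $0$, end at $2^n-1$, and increase by one modulo $2^n$ from block to block.
The blocks of a list form a total set, and every total set contains the blocks of some list.

As in~\cite{MS72}, the words of $\Gamma^*$ that are not lists are described by an expression $E$ of polynomial size.
Indeed, a word is outside $(\#B)^+\#$ iff it is $\varepsilon$ or $\#$, starts or ends with a bit, or has a factor in $(0\cup1)^{m+1}$ or in $\#(0\cup1)^j\#$ with $j<m$.
A word of the right format fails to be a list iff one of the following happens:
\begin{itemize}
\item the first block has an input bit $1$, or the last block has an input bit $0$;
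\item some block falsifies all literals of a clause;
\item from one block to the next, an input bit stays although all lower bits were $1$, or changes although some lower bit was $0$.
\end{itemize}
Each of these is a union of polynomially many patterns that prescribe letters at fixed distances from a $\#$.

We use further letters $\lend$, $\rend$, $t$, and $c_{\ell\ell'}$ for all literals $\ell,\ell'$.
The query is
\[
Q\ =\ \lend\,\Gamma^*\,t\,\Gamma^*\,\rend\ \cup\ \bigcup_{\ell,\ell'}\lend\,\Gamma^*\big(\bar B_\ell\,c_{\ell\ell'}\,B\ \cup\ B\,c_{\ell\ell'}\,\bar B_{\ell'}\big)\Gamma^*\,\rend .
\]
The set $\C$ contains every single letter other than $t$, together with
\begin{align*}
V_0&=\lend\,E\,t\,\Gamma^*\,\rend\ \cup\ \lend\,\Gamma^*\,t\,E\,\rend,\\
V_i&=\#\,\Gamma^*\,t\,\Gamma^*\,\#\ \cup\bigcup_{(\ell,\ell')\in R_i}c_{\ell\ell'}\qquad(i=1,2).
\end{align*}
The one-letter statements cover all positions except the $t$ in words $\lend w_1tw_2\rend$ with $w_1,w_2\in\Gamma^*$.
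Since $V_0\subseteq Q$, the statement $V_0$ covers this $t$ iff $w_1$ or $w_2$ is not a list.

Suppose that both are lists, and let $i\in\{1,2\}$.
The factors in $V_i$ that contain $t$ are those running from a $\#$ of $w_1$ to a $\#$ of $w_2$.
Let $x$ and $y$ be the words before and after such a factor.
We always have $x\,\#\Gamma^*t\,\Gamma^*\#\,y\subseteq Q$.
If $x=\lend$ or $y=\rend$, then no word $xc_{\ell\ell'}y$ is in $Q$, and so $xV_iy\not\subseteq Q$.
Otherwise, $x$ ends with a block $\alpha$ of $w_1$ and $y$ starts with a block $\beta$ of $w_2$, and every such pair of blocks arises.
Then $xc_{\ell\ell'}y\notin Q$ iff $\alpha\models\ell$ and $\beta\models\ell'$.
Thus $t$ is uncovered iff all these pairs $(\alpha,\beta)$ are compatible.

By Theorem~\ref{thm:cover} and Lemma~\ref{lem:families}(iii), $\C\not\models\compl{Q}$ iff $D$ is 3-colourable.
\qed
\end{proof}

\section{Beyond Tame Shapes}
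\label{sec:undecidable}

We now show that each shape outside Theorem~\ref{thm:upper} makes data-agnostic entailment undecidable.
All cases share one encoding.

\subsection{Encoding Finite Semigroups}

An instance of the word problem consists of a finite alphabet $\Delta$ and pairs $(u_j,v_j)$ of words in $\Delta^+$, for $0\le j\le k$.
It is \emph{refutable} if some homomorphism $\eta$ from $\Delta^+$ to a finite semigroup has $\eta(u_j)=\eta(v_j)$ for all $j\ge1$, and $\eta(u_0)\ne\eta(v_0)$.
Gurevich proved that refutability is undecidable~\cite{Gurevich66}.
We may assume that $k\ge1$, and that $u_j$ and $v_j$ begin with different letters for $j\ge1$: replace an equation $u=v$ by $u=c$ and $c=v$, with a new letter $c$.
We may also assume that each of these equations is listed in both directions.

We use predicates $t$, $n_1,\dots,n_k$, and $\dot c,\ddot c$ for each $c\in\Delta$.
For a word $w$ over $\Delta$, let $\hat w$ result from replacing each letter $c$ by $\dot c\,\ddot c$.
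Let $\Sigma$ be the union of all these predicates and their inverses, and put
\[
U=\Sigma^*,\qquad T=U\,t\,U,\qquad X=\bigcup_{j\ge1}\hat u_j\,n_j^- .
\]
The set $\B$ consists of the following path statements:
\begin{itemize}
\item[] (B1)\quad $U$, and each of the predicates other than $t$;
\item[] (B2)\quad $t\cup\hat u_0$ \ and \ $t^-\,\hat v_0\,t^-$;
\item[] (B3)\quad $T\cup\hat v_j\cup n_j$, for $j\ge1$;
\item[] (B4)\quad $\dot c\,\ddot d\,T$ \ and \ $\ddot c^{\,-}\,\ddot d\,T$, for distinct $c,d\in\Delta$.
\end{itemize}

Suppose that $\eta$ refutes the instance.
Let $M$ be $\eta(\Delta^+)$ with a new identity $1$ adjoined.
The \emph{standard pair} $(G,G')$ has the nodes $M\cup(M\times\Delta)$.
For $m\in M$ and $c\in\Delta$, the graph $G$ contains
\[
(m,\ \dot c,\ (m,c))\qquad\text{and}\qquad((m,c),\ \ddot c,\ m\eta(c)).
\]
It also contains $(a,n_j,b)$ for every pair of nodes $(a,b)$ not joined by a $\hat v_j$-walk.
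Finally, $G'=G\cup\{(1,t,\eta(u_0))\}$.

\begin{lemma}[Standard Pair]
\label{lem:standard}
The standard pair satisfies $\B$.
In both graphs, $\hat u_j$ and $\hat v_j$ define the same relation for $j\ge1$, the expression $U$ relates all nodes, and $X$ relates no node to itself.
\end{lemma}

\begin{proof}
For $w\in\Delta^+$, the word $\hat w$ defines $\{(m,m\eta(w))\mid m\in M\}$.
This gives the claims on $\hat u_j$, $\hat v_j$ and $X$.
Every node is reachable from $1$ in $G$, which gives the claim on $U$ and (B1).
The ends of the $t$-triple are joined by $\hat u_0$ and not by $\hat v_0$, which gives (B2).
The queries in (B3) return all pairs in both graphs, and those in (B4) return none.
\qed
\end{proof}

Conversely, let $(G,G')$ be any pair that satisfies $\B$.
By (B1), the two graphs have the same nodes, and $U$ defines the same equivalence relation on them.
We call its classes \emph{components}.
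Also by (B1), each expression over $\Sigma$ without $t$ or $t^-$ has the same value in both graphs.
A component $N$ is \emph{critical} if it contains a $t$-triple of $G'$ and none of $G$.
In that case $T$ relates all pairs of $N$ in $G'$, and none in $G$.

\begin{lemma}[Critical Component]
\label{lem:critical}
Let $(G,G')\models\B$ have a critical component $N$.
The instance is refutable if either of the following holds:
\begin{enumerate}
\item[(a)] for all $j\ge1$, every pair of $N$ related by $\hat u_j$ is related by $\hat v_j$;
\item[(b)] $X$ relates no node of $N$ to itself.
\end{enumerate}
\end{lemma}

\begin{proof}
By (B3), every pair $(a,b)$ of $N$ is related by $\hat v_j$ or by $n_j$.
If it is related by both $\hat u_j$ and $n_j$, then $X$ relates $a$ to itself.
So (b) implies (a).

Assume (a), and let $\eta(w)$ be the relation that $\hat w$ defines on $N$.
This is a homomorphism into the finite semigroup of binary relations on $N$.
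It satisfies the equations with $j\ge1$, as they are listed in both directions.
Let $(a,t,b)\in G'$ lie in $N$.
The first statement of (B2) gives $(a,b)\in\eta(u_0)$.
If $(a,b)\in\eta(v_0)$, then the second has the answer $(b,a)$ in $G'$ but not in $G$.
Hence $\eta(u_0)\ne\eta(v_0)$.
\qed
\end{proof}

\subsection{The Dichotomy}

In the next two proofs we turn a given shape into a query by making its vertices variables and labelling its edges.
The label $\varepsilon$ forces the two ends of an edge to have the same value.

\begin{proposition}[Non-Tame Queries]
\label{prop:queries}
Fix a shape that is not tame for queries.
Data-agnostic entailment is undecidable for path statements and queries of this shape.
\end{proposition}

\begin{proof}
The shape has a cycle $Z$ of hidden vertices.
Label one edge of $Z$ by $X\cup t\,t^-$, its other edges by $\varepsilon$, and all edges outside $Z$ by $U$.
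Call the query $Q$.
We claim that $\B\not\models\compl{Q}$ iff the instance is refutable.

In the standard pair, $Q$ has no match in $G$, and sending all vertices to $1$ is a match in $G'$.
Conversely, take a counterexample and a match in $G'$ whose answer is missing over $G$.
It sends all of $Z$ to one node $a$, in a component $N$.
Suppose that $X\cup t\,t^-$ related some $b\in N$ to itself in $G$.
Moving $Z$ to $b$ would preserve all $U$-edges and give a match in $G$ with the same answer.
So $N$ has no $t$-triple of $G$, and $X$ relates no node of $N$ to itself.
Then $t\,t^-$ must relate $a$ to itself in $G'$.
Thus $N$ is critical, and Lemma~\ref{lem:critical}(b) applies.
\qed
\end{proof}

Let $Q_t=(\emptyset,(x,t,y))$ be the Boolean query that asks for a $t$-triple.

\begin{proposition}[Non-Tame Statements]
\label{prop:statements}
Fix a shape that is not tame for statements.
It is undecidable whether $\C\models\compl{Q_t}$, for sets $\C$ of path statements and statements of this shape.
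\end{proposition}

\begin{proof}
We form $\C$ by adding statements of the given shape to $\B$.
If the standard pair satisfies them, it is a counterexample.
In any counterexample, $G'$ has a $t$-triple and $G$ has none, so $\eval{T}{G}=\emptyset$ and there is a critical component $N$.
It therefore suffices to add statements that hold in the standard pair and that force (a) or (b) of Lemma~\ref{lem:critical} on $N$.
A non-tame shape falls under one of three cases.

\medskip\noindent
\emph{Case 1: there is a cycle $Z$ and an edge outside $Z$.}
Label one edge of $Z$ by $X$, its other edges by $\varepsilon$, and all edges outside $Z$ by $T$.
In the standard pair this statement has no matches, by Lemma~\ref{lem:standard}.
In a counterexample it has no match in $G$, hence none in $G'$.
If $X$ related some $a\in N$ to itself, sending all vertices to $a$ would be a match in $G'$.
So (b) holds.

\medskip\noindent
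\emph{Case 2: the shape is a cycle with two distinct outputs $x,y$.}
We add a statement for each $j\ge1$.
Read both arcs of the cycle from $x$ to $y$.
Label one edge of the first arc by $\hat u_j$, one edge of the second by $T\cup\hat v_j$, and all other edges by $\varepsilon$.
The matches correspond to the pairs of values for $(x,y)$ that are related by both expressions.
In the standard pair, these are the $\hat u_j$-pairs, in both graphs.
In a counterexample, each $\hat u_j$-pair of $N$ gives a match in $G'$, hence in $G$, and so is a $\hat v_j$-pair.
So (a) holds.

\medskip\noindent
\emph{Case 3: the shape is a forest, and a hidden vertex $z$ of degree at least three lies between two outputs.}
Let the neighbours of $z$ be $x,y,w_1,\dots,w_l$, with $l\ge1$, where the branches at $x$ and at $y$ each contain an output.
For $j\ge1$, write $u_j=cr$ and $v_j=ds$ with letters $c\ne d$.
Add the statement with the patterns
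\[
(x,\ \dot c\cup\dot d,\ z),\qquad
(z,\ \ddot c\,\hat r\cup\ddot d\,\hat s,\ y),\qquad
(z,\ T\cup\ddot d\,U,\ w_i)\quad(1\le i\le l),
\]
and with $\varepsilon$ on all other edges.
A match is constant on each branch, so its answer determines the values of $x$ and $y$.

In the standard pair, a match in $G'$ sends $x$ to some $m\in M$ and $z$ to $(m,c)$ or $(m,d)$.
Either way, it sends $y$ to $m\eta(u_j)=m\eta(v_j)$.
In $G$, the expression $\ddot d\,U$ relates $(m,d)$ to every node.
Moving the hidden vertex $z$ to $(m,d)$ thus gives a match in $G$ with the same answer.

In a counterexample, take a $\hat u_j$-walk from $a$ to $b$ in $N$, and let $g$ be its second node.
Send the branch at $x$ to $a$, the branch at $y$ to $b$, and all other vertices to $g$.
This is a match in $G'$, since $T$ relates $g$ to itself there.
Hence some match in $G$ sends $x,y$ to $a,b$, and $z$ to a node $g'\in N$.
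As $\eval{T}{G}=\emptyset$, the node $g'$ has an outgoing $\ddot d$-triple.
The queries in (B4) have no answers in $G$, hence none in $G'$.
So $g'$ has no incoming $\dot c$-triple and no outgoing $\ddot c$-triple.
The walks from $a$ to $g'$ and from $g'$ to $b$ therefore read $\dot d$ and $\ddot d\,\hat s$, which together form $\hat v_j$.
So (a) holds.
\qed
\end{proof}

Theorems~\ref{thm:upper} and~\ref{thm:hard} and the two propositions together give our main result.

\begin{theorem}[Dichotomy]
\label{thm:dichotomy}
Let $\mathcal S$ and $\mathcal Q$ be classes of shapes.
Suppose that both contain the single edge with two outputs, and that $\mathcal Q$ also contains the single edge with two hidden ends.
Consider data-agnostic entailment on inputs whose statements have shapes in $\mathcal S$ and whose query has a shape in $\mathcal Q$, with arbitrary path expressions.
\begin{itemize}
\item If all shapes in $\mathcal S$ are tame for statements and all shapes in $\mathcal Q$ are tame for queries, the problem is \coNEXP-complete.
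\item Otherwise, it is undecidable.
\end{itemize}
\end{theorem}

\section{The Effect of the Data}
\label{sec:data}

For BGPs, looking at the graph gives stronger inferences at a higher cost~\cite{Darari16}.
For paths, it removes undecidability.

\begin{proposition}[Data-Aware Entailment]
\label{prop:aware}
Whether $\C_0,G_0\models\compl{Q}$ holds is decidable for statements and queries of all shapes.
\end{proposition}

\begin{proof}
Let $(G_0,G')$ be a counterexample, and let $\nu$ be a match of $Q=(W,P)$ in $G'$ with a new answer.
As in Lemma~\ref{lem:single}, we may assume that at most one predicate does not occur in the input.
Let $K$ consist of the nodes of $G_0$ and the IRIs that are ends of input patterns.
Choose a witnessing walk for each pattern of $P$.
If the walk is empty, take instead any one-step walk from its node.
In these walks, replace each inner occurrence of a node outside $K$ by its own fresh IRI.
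Let $G''$ be $G_0$ together with the resulting triples, so that $\nu$ is a match in $G''$.

Let $g$ send the fresh IRIs to their originals and fix everything else.
Then $g$ maps $G''$ into $G'$.
If $V\in\C_0$ and $\lambda\in\eval{V}{G''}$, then $g\lambda\in\eval{V}{G'}=\eval{V}{G_0}$.
So $g\lambda$ has values in $K$, which forces $\lambda=g\lambda$.
Thus $(G_0,G'')$ is a counterexample.

Deleting $K$ and the ends of the walks from $G''$ leaves disjoint paths, so $G''$ has treewidth at most $|K|+2|P|+1$.
Path expressions are definable in monadic second-order logic, and hence so is being a counterexample, using constants for $K$.
Finally, it is decidable whether a monadic second-order sentence has a finite model within a given treewidth bound~\cite{Courcelle90}.
\qed
\end{proof}

Partial knowledge of the graph behaves differently.
By Theorem~\ref{thm:dichotomy}, it does not remove undecidability.
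For tame shapes, the snapshot alone can carry the full complexity of the problem.

\begin{theorem}[Data Complexity of Snapshot Entailment]
\label{thm:data}
There are fixed sets $\C_0$ and $\C$ of path statements without Kleene star for which snapshot entailment of $\compl{Q_t}$, with $G_0$ as the only input, is \coNEXP-complete.
\end{theorem}

\begin{proof}
Membership follows from Theorem~\ref{thm:upper}.
For hardness, abbreviate $\iri{val}=\iri{keep}\cup\iri{new}$ and $A=\iri{new}\cdot\iri{input}$.
The statements are as follows, with $i=1,2$.
\[
\begin{array}{l@{\ \ }l@{\qquad}l@{\ \ }l}
\multicolumn{2}{l}{\text{In }\C_0:} & \multicolumn{2}{l}{\text{In }\C:}\\[2pt]
\text{(S1)} & t\cup\iri{root},\quad \iri{in},\quad \iri{rel}_i &
\text{(L1)} & t\ \cup\ A^-\cdot A\\
\text{(S2)} & \iri{val}^-\cdot\iri{val}\ \cup\ \iri{ok} &
\text{(L2)} & A\cdot t\cdot\iri{clause}^-\ \cup\ \iri{val}\cdot\iri{in}\\
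\text{(S3)} & \iri{new}^-\cdot\iri{new}\ \cup\ \iri{id} &
\text{(L3)} & A\cdot t\cdot\iri{input}^-\ \cup\ \iri{flip}\cdot\iri{new}\\
\text{(S4)} & \iri{val}^-\cdot\iri{flip}\cdot\iri{keep}\ \cup\ \iri{agree} &
\text{(L4)} & A\cdot t\cdot A^-\ \cup\ \iri{val}\cdot\iri{rel}_i\cdot\iri{val}^-
\end{array}
\]
Take $\psi,R_1,R_2$ from Lemma~\ref{lem:families}.
The nodes of $G_0$ are the literals, the clauses, and a node $\rho$.
Its triples are:
\begin{itemize}
\item $(\rho,\iri{root},\rho)$, and $(\ell,\iri{input},\rho)$ for each literal $\ell$ of an input variable;
\item $(\kappa,\iri{clause},\rho)$ for each clause $\kappa$, and $(\ell,\iri{in},\kappa)$ for each $\ell\in\kappa$;
\item $(\ell,\iri{rel}_i,\ell')$ for $(\ell,\ell')\in R_i$, and $(\ell,\iri{id},\ell)$ for each literal $\ell$;
\item $(\ell,\iri{ok},\ell')$ for all pairs of literals except complementary ones;
\item $(\ell,\iri{agree},\ell')$ for all pairs of literals except complementary input literals.
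\end{itemize}
We show that there is a counterexample iff condition (ii) of Lemma~\ref{lem:families} holds.

Let $(G,G')$ be a counterexample.
Then $G$ has no $t$-triple, and $(\rho,t,\rho)\in G'$ by (S1).
So for each statement of $\C$, a pair that satisfies its left alternative in $G'$ satisfies its right alternative in $G$.
By (S1), all triples with predicate $\iri{in}$ or $\iri{rel}_i$ belong to $G_0$.

Call $x$ \emph{active} if $(x,\rho)\in\eval{A}{G'}$, and let $\alpha_x$ be the set of its $\iri{val}$-successors in $G'$.
By (L1), there is an active node.
For active $x$, the set $\alpha_x$ is a consistent set of literals by (S2), and it meets every clause by (L2).
As $\psi$ contains the clauses $z_j\vee\neg z_j$, the set $\alpha_x$ is a model of $\psi$.
By (L4), all pairs of these models are compatible.

To see that they form a total set, let $x$ be active and $\ell$ an input literal.
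By (L3), there are triples $(x,\iri{flip},y)$ and $(y,\iri{new},\ell)$.
So $y$ is active and $\ell\in\alpha_y$.
By (S3), every other literal of $\alpha_y$ is a $\iri{keep}$-successor of $y$.
By (S4), $\alpha_y$ then agrees with $\alpha_x$ on all inputs other than the variable of $\ell$.
Changing one input at a time, we reach every assignment to the inputs.

Conversely, let $F$ be as in (ii).
For each $\alpha\in F$ and each input literal $\ell$ true in $\alpha$, add a node $[\alpha,\ell]$ to $G_0$.
Give it a $\iri{new}$-triple to $\ell$, and $\iri{keep}$-triples to the other literals true in $\alpha$.
Add a $\iri{flip}$-triple from $[\alpha,\ell]$ to $[\beta,\ell']$ whenever $\alpha$ and $\beta$ agree on all inputs other than the variable of $\ell'$.
Call the result $G$, and let $G'=G\cup\{(\rho,t,\rho)\}$.

Statements (S1) to (S3) hold by construction.
For (S4), take a $\iri{flip}$-triple from $[\alpha,\ell]$ to $[\beta,\ell']$.
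An input literal that is a $\iri{keep}$-successor of $[\beta,\ell']$ is true in $\alpha$, so its complement is not a $\iri{val}$-successor of $[\alpha,\ell]$.
The statements (L1), (L2), (L3) and (L4) hold because $F$ is non-empty, consists of models, is total, and has only compatible pairs, respectively.
So $(G,G')$ is a counterexample.
\qed
\end{proof}

\section{Related Work}
\label{sec:related}

For relational databases, Motro~\cite{Motro89} derived completeness from rewritings over complete views, and Levy~\cite{Levy96} introduced statements about parts of tables.
Razniewski and Nutt~\cite{RN11} call Motro's problem QC-QC entailment.
They observed that determinacy is sufficient for it, and Razniewski~\cite[Sect.~3.3]{Razniewski14} notes that in general it is not necessary.
For RDF, the data-agnostic and data-aware problems are due to Darari et al.~\cite{Darari13,Darari16}.
Later work added soundness guarantees for queries with negation~\cite{Darari20} and complete approximations of conjunctive queries~\cite{Corman24}.
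We know of no earlier decision procedure for entailment from statements about regular paths.

Calvanese et al.~\cite{CGLV02lossless} posed the determinacy problem for regular path queries.
They decided a stronger property, now called monotone determinacy, which Francis et al.~\cite{FSS15} showed to be equivalent to rewritability in Datalog.
Determinacy itself is undecidable for path queries~\cite{GMO18,GMO19} and for conjunctive queries~\cite{GM16}.
Theorem~\ref{thm:hard} shows that for path queries it also has a natural \emph{weaker} variant that is decidable.

Several of our tools are borrowed.
Filtration through automaton states goes back to the method of Fischer and Ladner~\cite{FL79}.
What we add is that, after the reduction to one triple, it preserves the completeness of tame statements.
Facts that change an answer on their own are the critical tuples of Miklau and Suciu~\cite{MS07}.
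The condition $xVy\subseteq Q$ resembles the one used for maximal rewritings of regular expressions~\cite{CGLV02rewriting}, and placing forbidden words in the query is a device of~\cite{GMO18,GMO19}.
Constraints on all pairs of elements are a known source of \NEXP-hardness in modal logic~\cite{LS01}.
Word problems were encoded in graphs for path constraints~\cite{BFW00} and for determinacy~\cite[Prop.~3.2]{FSS15}, and the unravelling in Proposition~\ref{prop:aware} is like that in~\cite[Lemma~4.1]{FSS15}.
Finally, once hidden vertices of degree two are contracted, tame forests are the forests that are free-connex in the sense of Bagan et al.~\cite{BDG07}, a condition that arose in the enumeration of query answers.

\section{Discussion}
\label{sec:discussion}

We comment on duplicates, on the SPARQL standard, and on the reach of the lower bounds.

\paragraph{Bag Semantics.}
Suppose that an answer is counted once for each match, as in~\cite{Darari16}.
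Every match in $G$ is a match in $G'$, so the two bags are equal iff the two sets of matches are.
Bag semantics is therefore the case without projection.
In that case all queries are tame, and a statement is tame iff its shape is a forest or a single loop.

\paragraph{Relation to the Standard.}
We read a path expression as a set of pairs, whereas SPARQL produces duplicates for some path operators unless \texttt{DISTINCT} is used.
We have left out literals, variables in predicate position, and negated property sets.
SPARQL also lets an empty walk match an IRI that is written in the pattern but absent from the graph.
This makes no difference when those IRIs are nodes of the graph.

\paragraph{Scope of the Lower Bounds.}
The dichotomy classifies shapes whose edges may carry arbitrary path expressions, and the undecidability proofs use union, inverse, star and $\varepsilon$.
They say nothing about plain conjunctive queries.
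A non-tame shape can be harmless when its labels are restricted, as the results of~\cite{Darari13} on BGPs show.

\section{Conclusions and Future Work}
\label{sec:conclusions}

Completeness entailment for property paths is decidable, although the determinacy condition that implies it is not.
The reason is that a counterexample needs only one missing triple.
Among the classes of shapes that contain single paths, the tame shapes form the largest one for which data-agnostic entailment is decidable, and there it is \coNEXP-complete.
A fully known graph makes all shapes decidable, while a snapshot can make even fixed statements \coNEXP-hard.

Three questions remain.
First, we have not determined the complexity of data-aware entailment.
Second, the dichotomy assumes that statements with two outputs are available, so it leaves open the combination of non-tame queries with statements that have a single output, such as the path analogues of SP-statements.
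Third, the classification may change if inverse steps are forbidden and shapes become directed.

\end{document}
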